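\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,geometry,hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\xCI}{\mathrm{xCI}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{From Within-Group Accuracy to Between-Group Fairness: The Best Attainable Minimum xCI under Proportional Hazards}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group-conditional concordance index (xCI) can show that a survival model ranks patients well inside every group and poorly across groups. We ask how much of this deficit can be removed by rescoring. We answer at the population level, for proportional hazards models with a common baseline and continuously distributed risk. For two groups, one intercept shift of the true log hazard equalizes the between-group xCIs and maximizes the minimum xCI over all scores. Its between-group error is at most the geometric mean of the within-group errors times an explicit factor, even with truncation or group-specific independent censoring. We then study the worst case for the untruncated xCI when the true risk has concordance at least $1-d$ in every group. As $d\to0$, the unavoidable shortfall of the minimum xCI from one is $(\frac12+o(1))\,d\log_2(1/d)$ for two groups. For any larger number of groups it has order $\sqrt{d\log(1/d)}$, and its supremum over the number of groups is $(\frac12+o(1))\sqrt{d\log_2(1/d)}$. Intercepts alone can fail with three groups, but an explicit recalibration that keeps the order within each group attains this last bound. The lower bounds apply to all scores.
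\end{abstract}

\section{Introduction}

A waiting list ordered by predicted risk places patients from different demographic groups in one queue. Validating the score separately in each group does not show how it treats two patients from different groups. For this purpose \citet{wang2026} studied the group-conditional concordance index $\xCI_{a,b}$. It is the probability that a member of group $a$ is ranked ahead of a member of group $b$, given that the former has the earlier event. In one of their examples, a Cox model has between-group values of $0.80$ and $0.43$. They suggest two objectives for correcting such a model: reducing the differences between xCIs, and raising the smallest xCI.

Before pursuing either objective, one would like to know what can be achieved. A low between-group value may reflect only the way in which the groups have been merged into one queue, or it may be unavoidable. This motivates our question: \emph{if the true risk discriminates well within every group, how high a minimum xCI is guaranteed to be attainable?}

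For binary outcomes the answer is simple. The groups can always be merged so that no cross-group AUC is below the worst within-group AUC (Section~\ref{sec:post}). For arbitrary event-time distributions, within-group concordance near one does not guarantee a minimum xCI above $1/2$ (Remark~\ref{rem:free}). We show that proportional hazards models with a common baseline and continuous risk lie between these cases, and that the answer changes when a third group is added.

First, we prove a product inequality linking the four xCIs of any two groups. For two groups, it gives a benchmark for the best between-group performance, and a single intercept both removes the between-group difference and maximizes the minimum xCI. Second, for the untruncated xCI and within-group errors at most $d$, we find the worst-case error of the best score as $d\to0$. It is asymptotic to $\frac12d\log_2(1/d)$ for two groups, and to $\frac12\sqrt{d\log_2(1/d)}$ when the number of groups is unrestricted. Three groups already force at least half of the latter quantity. Thus the third group changes the rate, and all further groups together cost at most a factor of two asymptotically.

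\section{Preliminaries}

Individual $i$ has covariates $\mathbf X_i$, which include a group label $G_i\in\mathcal G$, and an event time $T_i$. A \emph{score} $R_i$ is any real function of $\mathbf X_i$ and, optionally, of random numbers drawn independently for each individual. Following \citet{wang2026}, let
\[
\xCI_{a,b}(R)=\Pr(R_i>R_j\mid T_i<T_j,\ G_i=a,\ G_j=b).
\]
We work with the errors
\[
\eps_{a,b}(R)=1-\xCI_{a,b}(R),\qquad \eps(R)=\max_{a,b\in\mathcal G}\eps_{a,b}(R)=1-\min\xCI(R).
\]
Whenever groups $a$ and $b$ are fixed, $i$ and $j$ denote independent draws from $a$ and $b$, respectively.

\paragraph{Assumptions.}
\begin{enumerate}
\item \textbf{Groups.} Individuals are i.i.d., and $\mathcal G$ consists of $M<\infty$ disjoint groups of positive probability.
\item \textbf{Proportional hazards.} For some $\eta_i=\eta(\mathbf X_i)$,
\[
\Pr(T_i>t\mid \mathbf X_i)=\exp\{-e^{\eta_i}\Lambda(t)\}.
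\]
The baseline $\Lambda$ is common to all groups, continuous and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$.
\item \textbf{No ties.} In each group $g$, the distribution function $F_g$ of $\eta$ is continuous.
\end{enumerate}
The function $\eta$ may contain arbitrary group effects and interactions, and the distributions $F_g$ are otherwise unrestricted.

Write $w(z)=1/(1+e^{-z})$ and $k(z)=w(-|z|)$. Given the covariates, $T_i<T_j$ has probability $w(\eta_i-\eta_j)$. As in \citet{gonen2005}, the error of the true risk within group $a$ is therefore
\begin{equation}\label{eq:da}
d_a:=\eps_{a,a}(\eta)=\E\, k(\eta-\eta'),\qquad \eta,\eta'\text{ independent with law }F_a .
\end{equation}
Our question concerns the quantity
\[
\mathcal E_M(d)=\sup\ \inf_R\ \eps(R),\qquad 0<d\le\tfrac12,
\]
where the supremum is over populations with $M$ groups that satisfy Assumptions 1--3 and $\max_a d_a\le d$. Duplicating a group shows that $\mathcal E_M(d)$ is nondecreasing in $M$. Logarithms without a subscript are natural.

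\begin{remark}\label{rem:free}
Some model assumption is needed. Let a single covariate $z$ be uniform on $[0,1]$ in two groups. In group $a$, let $T=3-z$. In group $b$, let $T=5-z$, except that $T=1-z$ with probability $\gamma\in(0,1)$, independently of $z$. The score $z$ has concordance at least $(1-\gamma)^2$ in both groups. However, the order of events in a between-group pair is independent of the covariates. Every score therefore has $\xCI_{a,b}+\xCI_{b,a}\le1$.
\end{remark}

\section{Related Work}

\subsection{Cross-Group Ranking Metrics}
\citet{kallus2019} introduced the xAUC for binary outcomes. \citet{beutel2019} and \citet{narasimhan2020} defined group-dependent pairwise accuracies, and the latter include continuous labels. \citet{wang2026} treat right-censored outcomes, give a consistent estimator of the truncated xCI, and express the overall concordance index as a weighted average of xCIs. These works define and decompose the metrics. We study inequalities between their within-group and between-group entries.

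\subsection{Post-Processing and Maximin Ranking}\label{sec:post}
\citet{kallus2019} and \citet{cui2021} reduce xAUC disparity while keeping the order within each group. \citet{narasimhan2020} and \citet{yang2023} give algorithms for maximin pairwise objectives. The objective of \citet{yang2023} is the binary counterpart of the minimum xCI. Their guarantee concerns convergence of the algorithm, whereas ours concern the value of the optimum.

In the binary case that value follows from a standard quantile adjustment, in the spirit of \citet{hardt2016} and \citet{kallus2019}. Replace a continuous score by its quantile among the non-events of the same group. Non-events then have uniform scores in every group, so $\mathrm{xAUC}_{a,b}=\mathrm{AUC}_a$ for all $a,b$. This argument is unavailable for event times, because the distribution of the later member of a pair depends on the group of the earlier member.

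\subsection{Concordance under Proportional Hazards}
It is known that $\eta$ maximizes the overall concordance index; see \citet{nowak2023} for this and more general results. \citet{vanoirbeek2010} separate within-cluster from between-cluster concordance in frailty models. We use the Neyman--Pearson argument for optimality, and the kernel Cauchy--Schwarz inequality familiar from two-sample testing \citep{gretton2012}. To our knowledge, neither the product inequality below nor the behavior of $\mathcal E_M(d)$ has been obtained before.

\section{Minimum xCI for Two Groups}\label{sec:two}

\subsection{A Product Inequality}
Our first two results allow truncation and censoring. Give each group a weight function $K_g:[0,\infty)\to[0,1]$, and define
\begin{align*}
P_{a,b}&=\E\big[K_a(T_i)K_b(T_i)\,I(T_i<T_j)\big],\\
N_{a,b}(R)&=\E\big[K_a(T_i)K_b(T_i)\,I(T_i<T_j,\ R_i\le R_j)\big].
\end{align*}
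We assume that every $P_{a,b}$ is positive. The \emph{weighted} error is $\eps_{a,b}=N_{a,b}/P_{a,b}$.

Taking $K_g=1$ recovers the untruncated xCI. Taking $K_g(t)=I(t<\tau)$ gives the truncated xCI that \citet{wang2026} estimate by inverse probability of censoring weighting. If censoring is independent of event time and score within groups, then taking $K_g$ to be its survival function gives the limit of their unweighted estimator. Set
\[
\Gamma_{a,b}=\frac{P_{a,a}P_{b,b}}{P_{a,b}P_{b,a}},
\]
which does not depend on the score.

\begin{prop}\label{prop:product}
Under Assumptions 1--3, let $R=\eta+c_G$ for any constants $(c_g)_{g\in\mathcal G}$. For any weights as above and any groups $a,b$,
\[
\eps_{a,b}(R)\,\eps_{b,a}(R)\le\Gamma_{a,b}\;\eps_{a,a}(R)\,\eps_{b,b}(R).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

\paragraph{Proof intuition.}
After multiplication by $e^{c_a}$ and $e^{c_b}$, the two kinds of between-group mistakes add up to the inner product of a function describing group $a$ and a function describing group $b$. The within-group mistakes give the squared norms of these functions.

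\begin{remark}\label{rem:gamma}
Equality holds when the two groups have the same distribution, weights and intercept. For the truncated xCI, let $\pi_g=\Pr(T<\tau\mid G=g)$ and $q=\Pr(T_i<T_j\mid T_i,T_j<\tau)$. Then $P_{a,b}=\pi_a\{1-(1-q)\pi_b\}$, so
\[
\Gamma_{a,b}=\frac{(1-\pi_a/2)(1-\pi_b/2)}{\{1-(1-q)\pi_b\}(1-q\pi_a)}.
\]
The denominator is concave in $q$. Checking $q=0$ and $q=1$ gives $\Gamma_{a,b}\le19/18$ whenever both incidences are at most $10\%$. Without truncation, $\Gamma_{a,b}=1/\{4q(1-q)\}$.
\end{remark}

\subsection{The Optimal Score}

\begin{prop}\label{prop:intercept}
Under Assumptions 1--3 with $\mathcal G=\{a,b\}$, and for any weights as above, there is a constant $c$ such that $R^c=\eta+c\,I(G=b)$ satisfies
\[
\eps_{a,b}(R^c)=\eps_{b,a}(R^c)\le\sqrt{\Gamma_{a,b}\,\eps_{a,a}(\eta)\,\eps_{b,b}(\eta)} .
\]
This score maximizes the minimum weighted xCI over all scores.
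\end{prop}
\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

For example, if both incidences before the horizon are at most $10\%$, both between-group errors can be made smaller than $1.03$ times the geometric mean of the within-group errors.

\subsection{The Worst Case for Two Groups}
From here through Section~\ref{sec:many}, the xCI is untruncated. The factor $\Gamma_{a,b}$ is then unbounded, since one group may almost always fail before the other. The next result shows that the actual loss is only logarithmic, however far apart the groups are.

\begin{prop}\label{prop:two}
Under Assumptions 1--3 with two groups, let $D=\sqrt{d_ad_b}$. The common untruncated between-group error in Proposition~\ref{prop:intercept} is at most $D\{\frac12\log_2(1/D)+7\}$. Moreover, as $d\to0$,
\[
\mathcal E_2(d)=\tfrac12\,d\log_2(1/d)+O\big(d\log\log(1/d)\big).
\]
\end{prop}
\begin{proof}
The upper bound is in Appendix~\ref{app:twoupper} and the lower bound is in Appendix~\ref{app:twolower}.
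\end{proof}

\paragraph{Proof intuition.}
The probability of an unexpected event order decays exponentially in the difference of log hazards. Capturing all but roughly a fraction $d$ of these unexpected orders can require reversing a band of pairs of width $\log(1/d)$. Within-group concordance limits the probability of a wide band to about $d/(2\log2)$ per unit of width.

\section{Impact of Additional Groups on the Minimum xCI}\label{sec:many}

\subsection{Intercepts Are No Longer Sufficient}
Each pair of groups has its own optimal intercept difference. With three groups these differences can be far from compatible, even when $d$ is arbitrarily small.

\begin{prop}\label{prop:fail}
Let $M\ge3$, $0<d\le\frac12$ and $\gamma>0$. There is a population with $M$ groups, satisfying Assumptions 1--3 and $\max_ad_a\le d$, in which the untruncated $\min\xCI(\eta)$ is zero and every score $R=\eta+c_G$ has
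\[
\min\xCI(R)\le1-\frac12\Big(\frac{M-2}{M-1}\Big)^2+\gamma .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

Apart from $\gamma$, this ceiling is $7/8$ for three groups and tends to $1/2$ as $M$ grows.

\subsection{A Recalibration for Any Number of Groups}
A nonlinear recalibration restores a guarantee. Let $Q=F_G(\eta)$ be an individual's risk quantile within their own group. Put
\[
\theta=\tfrac12\log(1/d),\qquad \delta=\tfrac12\sqrt{d\log_2(1/d)}+3\sqrt d,
\]
and define
\begin{equation}\label{eq:score}
R^\star=I(Q>\delta)+w\big(\eta+\theta\,I(Q>\tfrac12)\big).
\end{equation}
The lowest-risk fraction $\delta$ of each group goes to the end of the queue. The others are ordered by log hazard, with a bonus $\theta$ for those above their own group's median. Within each group, $R^\star$ is strictly increasing in $\eta$. Once $d$ is fixed, the rule for a group does not depend on the other groups.

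\begin{prop}\label{prop:upper}
Under Assumptions 1--3, suppose that $\max_ad_a\le d\le\frac12$. For any number of groups, the untruncated xCIs of $R^\star$ satisfy
\[
\min\xCI(R^\star)\ge1-\tfrac12\sqrt{d\log_2(1/d)}-20\sqrt d .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\paragraph{Proof intuition.}
High concordance forces the log hazards in a group to be spread out. In particular, its lowest fraction $\delta$ spans more than $\theta$ units. A member of a high-risk group who outlives a member of a much lower-risk group therefore almost always belongs to this fraction. Sending it to the end of the queue corrects these pairs, at a cost of at most $\delta$ in any xCI. The bonus handles groups whose tails overlap.

\subsection{Optimality of the Recalibration}

\begin{prop}\label{prop:lower}
For each fixed $M\ge3$,
\[
\liminf_{d\to0}\frac{\mathcal E_M(d)}{\sqrt{d\log_2(1/d)}}\ \ge\
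\begin{cases}
\frac14, & M=3,\\[2pt]
\frac12\sqrt{1-1/\lfloor M/2\rfloor}, & M\ge4.
\end{cases}
\]
Consequently, as $d\to0$, $\mathcal E_M(d)$ has order $\sqrt{d\log(1/d)}$ uniformly in $M\ge3$, and
\[
\sup_M\mathcal E_M(d)=\big(\tfrac12+o(1)\big)\sqrt{d\log_2(1/d)} .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\paragraph{Proof intuition.}
Take a high-risk group $A$ and a low-risk group $B$. To make $\xCI_{B,A}$ large, a score must put the upper tail of $B$ ahead of the lower tail of $A$. With two groups, it need only reverse pairs formed from both tails, so the cost is the product of two small masses. If a third group lies between them, each of its members must be crossed by one of the tails. The cost is then comparable to a single small mass, which explains the square root. The constant $\frac12$ comes from passing this constraint down a long chain of groups.

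\section{Case Study}

We illustrate Section~\ref{sec:two} using the estimates published by \citet{wang2026}; no patient data were reanalyzed. Table~\ref{tab:case} gives the ratio $\eps_{a,b}\eps_{b,a}/(\eps_{a,a}\eps_{b,b})$, which Proposition~\ref{prop:product} bounds by $\Gamma_{a,b}$. It also gives the benchmark $1-\sqrt{\eps_{a,a}\eps_{b,b}}$, which is the guarantee of Proposition~\ref{prop:intercept} when $\Gamma_{a,b}=1$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Model & $\xCI_{a,b}$ & $\xCI_{b,a}$ & Ratio & Benchmark\\
\midrule
flchain, Cox PH & 0.8046 & 0.4264 & 0.84 & 0.635\\
flchain, without sex & 0.6405 & 0.6275 & 1.01 & 0.636\\
Stroke, Cox PH & 0.8349 & 0.6218 & 0.90 & 0.737\\
PREVENT, CVD & 0.815 & 0.755 & 1.02 & 0.789\\
PREVENT, ASCVD & 0.792 & 0.700 & 1.04 & 0.755\\
PREVENT, HF & 0.862 & 0.823 & 0.99 & 0.843\\
\bottomrule
\end{tabular}
\caption{Quantities computed from Tables 1--3 of \citet{wang2026}, using the unmodified flchain data. The pair $(a,b)$ is (Black, White) for stroke and (male, female) otherwise.}
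\label{tab:case}
\end{table}

The between-group differences range from $0.01$ to $0.38$, yet every ratio is below or close to one. For flchain, the within-group values of the full Cox model give a benchmark of $0.635$. The model without sex, which is close to parity, has between-group values on either side of this number. These comparisons are descriptive. The scores are fitted, $\Gamma_{a,b}$ was not reported, and the sex-specific PREVENT equations need not satisfy Assumption 2.

\section{Discussion}

Within-group concordance does not determine the between-group xCIs of a given score. Under proportional hazards, however, it does guarantee what the best score can achieve. For two groups, an audit can report the bound of Proposition~\ref{prop:intercept} at little extra cost, because $\Gamma_{a,b}$ involves only the denominators of the xCIs. A violation of Proposition~\ref{prop:product} beyond sampling error shows that an assumption fails or that the score does not order patients as $\eta+c_G$ does.

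Our results have limitations. They concern the true risk at the population level and do not include estimation error. The worst-case rates are for the untruncated xCI, and the constant $20$ makes Proposition~\ref{prop:upper} uninformative at the concordance levels in Table~\ref{tab:case}. The populations in the lower bounds have very rare between-group event orders. This is necessary, since Lemma~\ref{lem:kernel} gives $\eps_{a,b}(\eta)\le d/\Pr(T_i<T_j)$. For fixed $M\ge3$, we determine the leading constant only to within a factor of two. Finally, our recalibrations use group membership and depart from ordering patients by true risk. Whether that is justified depends on the clinical decision.

\section{Conclusion}

Under proportional hazards with a common baseline and continuous risk, within-group concordance near one guarantees that some score has untruncated minimum xCI near one. This holds however many groups there are and however much their risks differ. For two groups an intercept is optimal, and the worst-case error has order $d\log(1/d)$. From three groups onward the order is $\sqrt{d\log(1/d)}$, and the score \eqref{eq:score} attains it.

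\appendix

\section{Proofs of Propositions~\ref{prop:product} and~\ref{prop:intercept}}\label{app:product}

Write $\lambda=e^\eta$. For a pair from groups $a$ and $b$, set
\[
W=\int_0^\infty K_a(t)K_b(t)\,e^{-(\lambda_i+\lambda_j)\Lambda(t)}\,d\Lambda(t).
\]
Given the covariates and scores, the weighted probability that $i$ fails first is $\lambda_iW$, and that for $j$ is $\lambda_jW$. Thus, for every score $R$,
\[
N_{a,b}(R)=\E[\lambda_iW I(R_i\le R_j)],\qquad N_{b,a}(R)=\E[\lambda_jW I(R_j\le R_i)].
\]
At least one of the two indicators equals one. For any constants $(c_g)$, it follows that
\begin{equation}\label{eq:np}
e^{c_a}N_{a,b}(R)+e^{c_b}N_{b,a}(R)\ge\E\big[W\min(e^{c_a}\lambda_i,e^{c_b}\lambda_j)\big].
\end{equation}
Equality holds for $R=\eta+c_G$, since ties have probability zero. This includes the case $a=b$.

\begin{proof}[Proof of Proposition~\ref{prop:product}]
For $x,t>0$, define
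\[
f_g(x,t)=K_g(t)\,\E\big[I(x<e^{c_g}\lambda)\,e^{-\lambda\Lambda(t)}\mid G=g\big].
\]
We have $\min(u,v)=\int_0^\infty I(x<u)I(x<v)\,dx$ for $u,v>0$. By independence and Tonelli's theorem, the right side of \eqref{eq:np} is the inner product $\langle f_a,f_b\rangle$ in $L^2(dx\,d\Lambda)$. For $R=\eta+c_G$, the case $a=b=g$ gives $\|f_g\|^2=2e^{c_g}N_{g,g}$. Hence
\[
4e^{c_a+c_b}N_{a,b}N_{b,a}\le\big(e^{c_a}N_{a,b}+e^{c_b}N_{b,a}\big)^2
\le\|f_a\|^2\|f_b\|^2=4e^{c_a+c_b}N_{a,a}N_{b,b}.
\]
Divide by $4e^{c_a+c_b}P_{a,b}P_{b,a}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:intercept}]
The difference $\eta_i-\eta_j$ has no atoms. As $c$ runs from $-\infty$ to $\infty$, $\eps_{a,b}(R^c)$ therefore moves continuously from $0$ to $1$, and $\eps_{b,a}(R^c)$ from $1$ to $0$. Choose $c$ where they have a common value $\bar\eps$. Intercepts do not change within-group errors, so Proposition~\ref{prop:product} gives the bound on $\bar\eps$.

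For any score $R$, inequality \eqref{eq:np} and its equality case give
\[
P_{a,b}\,\eps_{a,b}(R)+e^cP_{b,a}\,\eps_{b,a}(R)\ge(P_{a,b}+e^cP_{b,a})\,\bar\eps .
\]
One between-group error of $R$ is thus at least $\bar\eps$. Applied within a group $g$, \eqref{eq:np} gives $\eps_{g,g}(R)\ge\eps_{g,g}(R^c)$. Therefore $\eps(R)\ge\eps(R^c)$.
\end{proof}

\section{Proofs of the Upper Bounds}

All remaining xCIs are untruncated. We write $\E[Y;A]$ for $\E[Y\,I(A)]$, and put $Z=\eta_i-\eta_j$ and $\kappa=\int_{\mathbb R}k=2\log2$. We repeatedly use
\begin{equation}\label{eq:w}
\tfrac12\min(1,e^z)\le w(z)\le\min(1,e^z).
\end{equation}

\subsection{Concordance limits the concentration of risk}

\begin{lemma}\label{lem:kernel}
Let $D=\sqrt{d_ad_b}$. For every real $t$ and every interval $J$ of length $\ell$,
\begin{enumerate}
\item[(i)] $\E e^{-|\eta_i-t|}\le\sqrt{2d_a}$;
\item[(ii)] $\E k(Z-t)\le D$ and $\E e^{-|Z-t|}\le2D$;
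\item[(iii)] $\Pr(Z\in J)\le D(\ell/\kappa+2)$;
\item[(iv)] $\Pr(\eta_i\in J)\le\sqrt{d_a(\ell/\kappa+4)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
k(x-y)=\frac{\min(e^x,e^y)}{e^x+e^y}=\int_0^\infty\!\!\int_0^\infty \psi_x(r,s)\psi_y(r,s)\,dr\,ds,
\qquad \psi_x(r,s)=I(r<e^x)e^{-se^x}.
\]
The form $\langle\mu,\nu\rangle=\iint k(x-y)\,d\mu(x)\,d\nu(y)$ on finite signed measures is therefore positive semidefinite. By \eqref{eq:da}, every translate of $F_g$ has squared norm $d_g$. A unit point mass has squared norm $1/2$. Cauchy--Schwarz and $e^{-|z|}\le2k(z)$ give (i) and (ii).

Let $\nu$ be Lebesgue measure on $J$ plus a mass $\kappa$ at each endpoint. For $z\ge0$ we have $k(z)\le\frac12$, so convexity of $u\mapsto-\log(1-u)$ gives
\[
\int_z^\infty k=-\log\{1-k(z)\}\le\kappa\,k(z).
\]
Each endpoint mass thus makes up for the integral omitted on its side. In other words, $\int k(x-y)\,d\nu(y)\ge\kappa$ for $x\in J$. With (ii), this gives $\kappa\Pr(Z\in J)\le D(\ell+2\kappa)$, which is (iii).

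It also gives $\kappa\Pr(\eta_i\in J)\le\langle F_a,\nu\rangle\le\sqrt{d_a\langle\nu,\nu\rangle}$. The continuous, mixed and atomic parts of $\langle\nu,\nu\rangle$ are at most $\kappa\ell$, $2\kappa^2$ and $2\kappa^2$, respectively. This proves (iv).
\end{proof}

\subsection{Upper bound in Proposition~\ref{prop:two}}\label{app:twoupper}

Label the groups so that $p=\Pr(T_j<T_i)\le\frac12$. The common error $\bar\eps$ and the intercept $c$ satisfy
\[
(1-p)\bar\eps=\E[w(Z);Z\le c],\qquad p\,\bar\eps=\E[w(-Z);Z\ge c].
\]
We may assume $\bar\eps\ge D$. Put $h=\log(1/D)$ and $B=h/\kappa+6$. We claim that $(1-p)\bar\eps\le DB$.

If $c\le h$, parts (ii) and (iii) of Lemma~\ref{lem:kernel} give
\[
(1-p)\bar\eps\le\E k(Z)+\Pr(0<Z\le h)\le D(h/\kappa+3).
\]
If $c>h$, part (ii) gives $p\,\bar\eps\le\E[e^{-Z};Z\ge c]\le2De^{-c}$, while \eqref{eq:w} gives $p\ge\frac12e^{h-c}\Pr(Z\le c-h)$. Hence $\Pr(Z\le c-h)\le4D^2/\bar\eps\le4D$, and
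\[
(1-p)\bar\eps\le4D+\Pr(c-h<Z\le c)\le DB.
\]
This proves the claim.

If $p\le1/(B+1)$, the claim gives $\bar\eps\le D(B+1)$. Otherwise, Proposition~\ref{prop:intercept} gives
\[
\bar\eps\le\frac{D}{2\sqrt{p(1-p)}}\le\frac{D}{\sqrt{2p}}\le D(B+1).
\]
Since $B+1=\frac12\log_2(1/D)+7$, this is the stated bound. The bound is increasing in $D\in(0,\frac12]$, and the within-group errors are at most $d$. Therefore $\mathcal E_2(d)\le d\{\frac12\log_2(1/d)+7\}$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We may assume $\sqrt d<1/20$, in which case $\delta<1/2$. Note that $\theta/\kappa=\frac14\log_2(1/d)$, so $\delta=\sqrt{d\theta/\kappa}+3\sqrt d$.

Fix an ordered pair of groups $(a,b)$ and let $p=\E w(Z)$. Choose medians $m_a,m_b$ of $F_a,F_b$, and choose $t$ with $F_b(t)=\delta$. Up to a null set, the event $R_i^\star\le R_j^\star$ is covered by
\begin{align*}
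A_1&=\{Q_i\le\delta\},& A_2&=\{\eta_i\le\min(m_a,\eta_j)\},\\
A_3&=\{\eta_j\ge\max(m_b,\eta_i)\},& A_4&=\{\eta_i\le m_a,\ \eta_j\ge m_b,\ 0<Z\le\theta\},\\
A_5&=\{\eta_j\ge\max(t,\eta_i+\theta)\}.
\end{align*}
Indeed, outside $A_1$ an error requires $Q_j>\delta$. It then lies in $A_2$ if neither individual receives the bonus, and in $A_3$ if both do. It lies in $A_2\cup A_4$ if only $j$ does, and in $A_5$ if only $i$ does. Thus $\eps_{a,b}(R^\star)\le\sum_{r=1}^5u_r$, where $u_r=\E[w(Z);A_r]/p$.

\emph{The event $A_1$.} The function $x\mapsto\E w(x-\eta_j)$ is increasing. Its mean over the lowest fraction $\delta$ of group $a$ is at most its overall mean $p$. Hence $u_1\le\delta$.

\emph{The events $A_2$ and $A_3$.} Fix $\eta_j=y$ and let $s=\min(m_a,y)$. Lemma~\ref{lem:kernel}(i) and \eqref{eq:w} give
\[
\E[w(\eta_i-y);\eta_i\le s]\le e^{s-y}\sqrt{2d}\le2\sqrt{2d}\,w(m_a-y)\le4\sqrt{2d}\,\E w(\eta_i-y).
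\]
The last step uses $\Pr(\eta_i\ge m_a)=\frac12$. Integrating over $y$ gives $u_2\le4\sqrt{2d}$. The same argument with $(\eta_i,\eta_j)$ replaced by $(-\eta_j,-\eta_i)$ gives $u_3\le4\sqrt{2d}$.

\emph{The event $A_4$.} This event is empty unless $m_a>m_b$. In that case $\Pr(Z>0)\ge\frac14$, so $p\ge\frac18$. Lemma~\ref{lem:kernel}(iii) and $\sqrt d<1/20$ give
\[
u_4\le8d(\theta/\kappa+2)=2d\log_2(1/d)+16d\le2\sqrt d .
\]

\emph{The event $A_5$.} By Lemma~\ref{lem:kernel}(iv), applied to group $b$,
\[
\Pr(\eta_j\le t-\theta)\ge\delta-\sqrt{d(\theta/\kappa+4)}\ge\sqrt d .
\]
For every $x$, this implies $\E w(x-\eta_j)\ge\sqrt d\,w(x-t+\theta)$. On the other hand, Lemma~\ref{lem:kernel}(i) and \eqref{eq:w} give
\begin{align*}
\E[w(x-\eta_j);\eta_j\ge\max(t,x+\theta)]
&\le\sqrt{2d}\,e^{-\theta}\min(1,e^{x-t+\theta})\\
&\le2\sqrt{2d}\,e^{-\theta}\,w(x-t+\theta).
\end{align*}
Comparing these bounds and integrating over $x=\eta_i$ gives $u_5\le2\sqrt2\,e^{-\theta}=2\sqrt{2d}$.

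The five bounds sum to $\sqrt{d\theta/\kappa}+(5+10\sqrt2)\sqrt d$, and $5+10\sqrt2<20$. \qed

\section{Proofs of the Lower Bounds}

In every population below, the covariates are $(\eta,G)$, the groups are equally likely, and $\Lambda(t)=t$. We write $S_g$ for the score of a random member of group $g$. Scores appearing in the same probability are independent. If every log hazard in $g$ exceeds every log hazard in $g'$ by at least $H$, then
\begin{equation}\label{eq:common}
\eps_{g,g'}(R)\ge w(H)\Pr(S_g\le S_{g'}).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

In each group, let $\eta$ be uniform on an interval of length $\ell=\kappa/d$. Then $d_g\le\kappa/\ell=d$. Arrange the intervals in decreasing order $1,\dots,M$, with gaps of length $H$. Let $s_g$ be the left endpoint of interval $g$ after its intercept is added.

If $s_1-s_M\ge\ell$, then $\xCI_{M,1}=0$. This case includes $R=\eta$. Otherwise, some $g$ has $s_g-s_{g+1}<\ell/(M-1)$, and so
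\[
\Pr(S_g\le S_{g+1})\ge\tfrac12\big(1-\tfrac1{M-1}\big)^2 .
\]
Apply \eqref{eq:common} with $H$ chosen so that $1-w(H)\le\gamma$. \qed

\subsection{Distributions with a prescribed tail}

Let $L=\log(1/d)$ and $H=d^{-2}$. Given $\ell_*\in[1,L^2]$, put
\[
\rho=\sqrt{\frac{(1-1/L)\,d}{\kappa\,\ell_*}} .
\]
For $0\le\ell\le\ell_*$, let $V_\ell$ have density $\rho$ on $[0,\ell]$, which we call its \emph{tail}, and let its remaining mass be uniform on $[H,2H]$. For all sufficiently small $d$, uniformly in $\ell$ and $\ell_*$, this is a probability distribution and
\begin{equation}\label{eq:block}
\E k(V_\ell-V_\ell')\le\kappa\rho^2\ell+\kappa/H+e^{-(H-\ell)}\le d,
\qquad \E e^{-V_\ell}\le\rho+e^{-H}\le2\rho .
\end{equation}
Here $V_\ell'$ is an independent copy. The three terms correspond to both, neither and exactly one of the copies lying in the tail. Thus every group with $\eta=\text{constant}\pm V_\ell$ has $d_g\le d$.

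\subsection{Lower bound in Proposition~\ref{prop:two}}\label{app:twolower}

Take $\ell=\ell_*=L^2$. Let $\eta$ be distributed as $V_\ell$ in group $a$ and as $\ell-V_\ell$ in group $b$. Unless both individuals are in their tails, $Z\ge H-\ell$. For small $d$, therefore,
\[
p:=\Pr(T_j<T_i)\le(\rho\ell)^2+e^{-(H-\ell)}\le dL^2 .
\]
Put $c=L-3\log L$, so that $e^cp\le1/L$. On $[0,c]$, the density of $Z$ is at least $\rho^2(\ell-c)\ge(1-1/L)^2d/\kappa$. For every score $R$, inequality \eqref{eq:np} gives
\begin{align*}
(1+1/L)\,\eps(R)&\ge N_{a,b}(R)+e^cN_{b,a}(R)\ge\E\min\{w(Z),e^cw(-Z)\}\\
&\ge\E[w(Z);0\le Z\le c]\ge(1-1/L)^2\,\frac d\kappa\,(c-\log2).
\end{align*}
Here we used $w(z)=e^zw(-z)$ and $\int_0^cw=\log(1+e^c)-\log2$. It follows that
\[
\mathcal E_2(d)\ge(d/\kappa)\{L-3\log L-O(1)\},
\]
and $L/\kappa=\frac12\log_2(1/d)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

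Let $\theta=L/2$. A group has a \emph{lower tail} of length $\ell$ if $\eta=\text{constant}+V_\ell$, and an \emph{upper tail} of length $\ell$ if $\eta=\text{constant}-V_\ell$. We list groups in decreasing order of risk. The constants are chosen so that every log hazard in one group exceeds every log hazard in the next by at least $H$.

For each $d$, fix an arbitrary score and write $\eps=\eps(R)$. We may assume $\eps\le\sqrt{d\log_2(1/d)}$, so that
\begin{equation}\label{eq:small}
\eps=o(1),\qquad e^\theta\eps=o(\theta^2).
\end{equation}
For a subinterval $J$ of the tail of group $g$, let $S_g^J$ be the score of a member drawn conditionally on $V\in J$. We write $S_g^*$ when $J$ is the whole tail.

\begin{lemma}\label{lem:rare}
Let $A$ have a lower tail, and let a later group $B$ have an upper tail. Let $J,J'$ be subintervals of their respective tails, of positive length, with $\sup J+\sup J'\le\theta$. Then
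\[
\Pr(S_B^{J'}\le S_A^J)\le\frac{8e^\theta\eps}{|J|\,|J'|}.
\]
\end{lemma}

\begin{proof}
The difference of log hazards is $Z=\Delta+V+V'$ for a constant $\Delta>0$. By \eqref{eq:w} and \eqref{eq:block}, $P_{B,A}\le\E e^{-Z}\le4\rho^2e^{-\Delta}$. The event $\{V\in J,\,V'\in J'\}$ has probability $\rho^2|J||J'|$, and on it $w(-Z)\ge\frac12e^{-\Delta-\theta}$. Hence
\[
N_{B,A}\ge\tfrac12e^{-\Delta-\theta}\rho^2|J||J'|\,\Pr(S_B^{J'}\le S_A^J).
\]
Now use $N_{B,A}\le\eps P_{B,A}$.
\end{proof}

\paragraph{Three groups.}
Take $\ell_*=\theta$ and groups $A,C,B$, in that order. Give $A$ a lower tail of length $\theta$, give $B$ an upper tail of length $\theta$, and give $C$ a tail of length zero. Fix an integer $r\ge2$ and let $J_s=[(s-1)\theta/r,\,s\theta/r]$. For $1\le s\le r-1$, the inequalities
\[
S_A^{J_s}>S_C,\qquad S_C>S_B^{J_{r-s}},\qquad S_B^{J_{r-s}}>S_A^{J_s}
\]
cannot all hold. By Lemma~\ref{lem:rare} and \eqref{eq:small}, the third fails with probability $o(1)$. Thus
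\[
\Pr(S_A^{J_s}\le S_C)+\Pr(S_C\le S_B^{J_{r-s}})\ge1-o(1).
\]
Multiply by $\rho\theta/r$, the mass of each subinterval, and sum over $s$. With \eqref{eq:common}, this gives
\[
2\eps/w(H)\ge\Pr(S_A\le S_C)+\Pr(S_C\le S_B)\ge(1-1/r-o(1))\,\rho\theta .
\]
We have $w(H)\to1$ and $\rho\theta=(\frac12+o(1))\sqrt{d\log_2(1/d)}$. Letting $d\to0$ and then $r\to\infty$ gives the constant $\frac14$.

\paragraph{A chain of groups.}
Since $\mathcal E_M$ is nondecreasing in $M$, it suffices to treat $M=2n$ with $n\ge2$ fixed. Take $\ell_*=(n-1)\theta/n$ and groups $A_1,B_1,\dots,A_n,B_n$, in that order. Give $A_s$ a lower tail of length $(n-s)\theta/n$, and give $B_s$ an upper tail of length $(s-1)\theta/n$. Their tail masses $\alpha_s,\beta_s$ satisfy $\beta_1=\alpha_n=0$ and
\[
\alpha_s+\beta_s=m:=\rho\ell_*=\big(\tfrac12+o(1)\big)\sqrt{(1-1/n)\,d\log_2(1/d)} .
\]
Below, a term multiplied by a zero tail mass is read as zero.

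Suppose that $\eps\le(1-\gamma)m$ along a sequence $d\to0$, for some fixed $\gamma>0$. We prove by induction on $s$ that
\begin{equation}\label{eq:induct}
\beta_s\Pr(S_{A_s}>S_{B_s}^*)=o(m).
\end{equation}
This holds for $s=1$ because $\beta_1=0$. Assume that it holds for $s$. Count the pairs with at least one member in a tail, and subtract the possible overlap. By \eqref{eq:common},
\begin{align*}
(1-\gamma+o(1))\,m\ge\Pr(S_{A_s}\le S_{B_s})
&\ge\alpha_s\Pr(S_{A_s}^*\le S_{B_s})+\beta_s\Pr(S_{A_s}\le S_{B_s}^*)-\alpha_s\beta_s\\
&=m-\alpha_s\Pr(S_{A_s}^*>S_{B_s})-o(m).
\end{align*}
Therefore
\begin{equation}\label{eq:stay}
\alpha_s\Pr(S_{A_s}^*>S_{B_s})\ge(\gamma-o(1))\,m .
\end{equation}

Let $s<n$. Since $\alpha_s\le m$, we eventually have $\Pr(S_{A_s}^*>S_{B_s})\ge\gamma/2$. Any independent real variables $Y_1,\dots,Y_4$ satisfy
\[
\Pr(Y_2>Y_3)\Pr(Y_1\le Y_4)\le\Pr(Y_1\le Y_2)+\Pr(Y_3\le Y_4),
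\]
because $Y_1>Y_2>Y_3>Y_4$ excludes $Y_1\le Y_4$. Apply this with
\[
(Y_1,Y_2,Y_3,Y_4)=(S_{B_{s+1}}^*,\ S_{A_s}^*,\ S_{B_s},\ S_{A_{s+1}}).
\]
The tails of $A_s$ and $B_{s+1}$ each have length at least $\theta/n$, and their lengths sum to $\theta$. Lemma~\ref{lem:rare} and \eqref{eq:small} thus give $\Pr(Y_1\le Y_2)=o(1)$. Inequality \eqref{eq:common} gives $\Pr(Y_3\le Y_4)=o(1)$. Hence $\Pr(S_{B_{s+1}}^*\le S_{A_{s+1}})=o(1)$, which proves \eqref{eq:induct} for $s+1$.

It follows that \eqref{eq:stay} holds for $s=n$, contradicting $\alpha_n=0$. So $\liminf\eps/m\ge1$ for every choice of scores, which is the bound claimed for $M\ge4$.

Finally, the uniform order follows from $\mathcal E_M\ge\mathcal E_3$ and Proposition~\ref{prop:upper}. Letting $n\to\infty$ after $d\to0$ shows that
\[
\liminf_{d\to0}\frac{\sup_M\mathcal E_M(d)}{\sqrt{d\log_2(1/d)}}\ge\frac12 ,
\]
and Proposition~\ref{prop:upper} gives the matching upper limit. \qed

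\end{document}
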